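# Regularization of Order Monotone Multi-valued Variational Inequalities in Reflexive Banach Spaces: Weak Limit Points and Blockwise Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Tikhonov-Browder method for multi-valued variational inequalities over a product of $m$ closed convex sets in reflexive Banach spaces, under the coercivity condition of Allevi, Gnudi and Konnov. The cost mapping is norm-to-weak upper semicontinuous, has norm continuous coupling between blocks, and satisfies a $P_0$ type condition which is void in finite dimensions. No weak continuity or pseudomonotonicity is assumed. We prove that each weak limit point of the method is a solution or coincides with a solution in at least two blocks, and that the number two is exact. Thus the finite-dimensional convergence theorem holds, with weak limit points, for $m\le2$, and can fail for $m\ge3$. If the mapping is sufficient, or is a $P_0$-mapping and the solution is unique, we restore convergence for every $m$ in two ways. With one parameter per block, chosen from the block norms of a minimal solution, the whole trajectory converges in norm. Without this information, a finite tree of restarts of depth $\lceil m/2\rceil$ yields a solution.

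**Key words:** Multi-valued variational inequalities, regularization method, reflexive Banach spaces, order monotonicity, weak limit points, norm convergence.

## 1 Introduction

Let $M=\{1,\dots,m\}$, let $E=E_1\times\dots\times E_m$ be a product of real reflexive Banach spaces, and let $X=X_1\times\dots\times X_m$ with convex sets $X_s\subseteq E_s$. Let $G$ assign a nonempty subset of $E^*$ to each point of $X$. The multi-valued *variational inequality* (MVI) consists in finding $x^*\in X$ such that
$$\exists g^*\in G(x^*),\quad \langle g^*,x-x^*\rangle\ge0\quad\forall x\in X. \tag{1}$$
We write $X^*$ for its solution set and call the components $x_s\in E_s$ of a point its *blocks*. Such problems describe equilibria of several interacting agents or markets; see [1]. The blocks are infinite-dimensional when decisions depend on time or on chance.

For monotone problems, convergence of the Tikhonov-Browder regularization is classical [2]. Allevi, Gnudi and Konnov [3], extending [4], showed that in $R^n$ a coercivity condition can replace monotonicity. Under this condition the initial and perturbed problems are solvable, the perturbed solutions are bounded, and their limit points belong to $X^*$. They applied this theorem to $P_0(M)$-mappings, the block version of the order monotone mappings considered in [5, 6]. The coercivity condition was later weakened in [7, 8].

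Infinite-dimensional versions use weak semicontinuity assumptions [9] or pseudomonotonicity in the sense of Brézis; the closest work here is that of Bianchi, Kassay and Pini [10]. Existence results over product sets under relative monotonicity and pseudomonotonicity can be found in [11, 12]. However, a $P_0(M)$-mapping need not be pseudomonotone in either the Brézis or the Karamardian sense, since one block may depend on another through an arbitrary continuous mapping. The usual passage to the weak limit is then unavailable.

In this paper, we describe the behavior of the method in this situation. The main result, Theorem 2, contains the main theorem of [3] as its finite-dimensional case. It says that a weak limit point is always correct in at least two blocks, or in the only block if $m=1$. Example 1 shows that all the other blocks may be wrong. For sufficient mappings and for uniquely solvable $P_0(M)$ problems, we then give two modifications which work for every $m$. The first needs $m$ numbers as a priori information and converges in norm. The second uses finitely many restarts. Example 2 shows that a single limit of approximations depending continuously on the data cannot replace them. We conclude with a dynamic oligopoly model.

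## 2 Preliminary Results

We put $\|x\|^2=\sum_s\|x_s\|^2$ and write $\to$ and $\rightharpoonup$ for norm and weak convergence. All the spaces $E_s$ and $E_s^*$ are assumed locally uniformly convex, which can be arranged by an equivalent renorming. Then $v^k\rightharpoonup v$ and $\|v^k\|\to\|v\|$ imply $v^k\to v$ in $E_s$. The duality mapping $J_s:E_s\to E_s^*$ is defined by $\langle J_sv,v\rangle=\|v\|^2=\|J_sv\|^2$. It is continuous, strictly monotone, and has the property
$$(S_+)\qquad v^k\rightharpoonup v,\quad \limsup\langle J_sv^k,v^k-v\rangle\le0\quad\Longrightarrow\quad v^k\to v;$$
see [13, 14]. We set $Jx=(J_sx_s\mid s\in M)$. In a Hilbert space, $J$ is the identity.

**Definition 1.** For $x',x''\in X$, $g'\in G(x')$ and $g''\in G(x'')$, put $\Delta_s=\langle g'_s-g''_s,x'_s-x''_s\rangle$. The mapping $G$ is called

(a) a *$P_0(M)$-mapping*, if $x'\ne x''$ always implies that $x'_i\ne x''_i$ and $\Delta_i\ge0$ for some $i$;

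(b) a *$P(M)$-mapping*, if $x'\ne x''$ always implies that $\Delta_i>0$ for some $i$;

(c) *sufficient*, if the inequalities $\Delta_s\le0$, $s\in M$, always imply that all $\Delta_s$ vanish.

Concepts (a) and (b) are those of [3], and (c) is the block version of column sufficiency [15]. Monotone mappings and $P(M)$-mappings are sufficient, and sufficient mappings are $P_0(M)$-mappings.

Let $N$ be the set of indices $s$ such that $X_s$ has a bounded subset which is not relatively compact. The following assumptions hold throughout.

**(A1)** *Each $X_s$ is nonempty, convex and closed.*

**(A2)** *The values of $G$ are nonempty and convex. If $x^k\to x$ in $X$, then:*

*(a) each sequence $g^k\in G(x^k)$ has a subsequence converging weakly to an element of $G(x)$;*

*(b) if $W\subseteq M$ and $x^k_s=x_s$ for all $k$ and $s\in W$, there are $h^k\in G(x^k)$ such that $\{h^k_s\}$ is relatively compact for each $s\in W$.*

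**(A3)** *There is a nonempty bounded set $D\subseteq X$ such that, for all $x\in X\setminus D$ and $g\in G(x)$, some $y\in D$ satisfies $\langle g,x-y\rangle\ge0$.*

**(A4)** *The requirement of Definition 1(a) holds for all pairs with $x'_s\ne x''_s$ for some $s\in N$.*

Condition (A2) holds, for instance, if $G(x)=F(x)+\prod_s\partial\varphi_s(x_s)$, where $F$ is norm upper semicontinuous with nonempty convex compact values, and $\varphi_s:E_s\to R$ are convex and continuous. Condition (A3) is that of [3], in the form used in the proofs there, except that $y$ may depend on $g$. If $E=R^n$, then (A2) is equivalent to the corresponding assumption of [3], and (A4) is void.

**Definition 2.** A *penalty* is a mapping $Bx=(B_sx_s\mid s\in M)$, where each $B_s:E_s\to E_s^*$ is monotone, continuous and bounded on bounded sets. It is a *stabilizer* if each $B_s$ has property $(S_+)$.

Constant mappings are penalties. By monotonicity, the sum of a stabilizer and a penalty is a stabilizer.

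Set $\rho=\sup_{y\in D}\|y\|$, fix $r>\rho$, and put
$$Y=\prod_{s\in M}Y_s,\qquad Y_s=\{v\in X_s\mid\|v\|\le r\}.$$
For a penalty $B$, we denote by $V(B)$ the problem of finding $x\in Y$ such that
$$\exists g\in G(x),\quad\langle g_s+B_sx_s,y_s-x_s\rangle\ge0\quad\forall y_s\in Y_s,\ \forall s\in M. \tag{2}$$
This is the MVI on $Y$ with the mapping $G+B$.

We need two known results; see [16] for (a) and [13, Proposition 7.2] for (b).

**Proposition 1.** *(a) An MVI on a nonempty convex compact subset of $R^n$ is solvable if its mapping is upper semicontinuous with nonempty convex compact values.*

*(b) Each point of the weak closure of a bounded subset of a reflexive Banach space is the weak limit of a sequence from this subset.*

For a nonempty convex compact set $C\subset E_s$, let $\pi$ be the metric projection onto $C$ and let $d(v,C)=\|v-\pi v\|$. For $\gamma\ge0$, define $\beta[C,\gamma]v=0$ if $d(v,C)\le\gamma$, and otherwise
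$$\beta[C,\gamma]v=\Big(1-\frac{\gamma}{d(v,C)}\Big)J_s(v-\pi v).$$

**Lemma 1.** *The mapping $\beta[C,\gamma]$ is continuous and monotone, $\|\beta[C,\gamma]v-\beta[C,0]v\|\le\gamma$, and*
$$\langle\beta[C,\gamma]v,v-w\rangle\ge(d(v,C)-\gamma)_+\,d(v,C)\quad\forall w\in C. \tag{3}$$
*Moreover, $\beta[C,0]$ has property $(S_+)$.*

**Proof.** The projection is single-valued by strict convexity and continuous by compactness. Its optimality condition $\langle J_s(v-\pi v),\pi v-w\rangle\ge0$, $w\in C$, gives (3). It also shows that $J_s(v-\pi v)/d(v,C)$ is a subgradient of $d(\cdot,C)$ at $v\notin C$. Hence $\beta[C,\gamma]v$ is a subgradient of the convex function $\frac12(d(\cdot,C)-\gamma)_+^2$, which yields monotonicity. Continuity and the norm estimate follow from the definition. To check $(S_+)$, pass to a subsequence along which $\pi v^k$ converges, and apply $(S_+)$ for $J_s$ to $v^k-\pi v^k$. □

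The next lemma follows the truncation argument of [3].

**Lemma 2.** *The solution set of $V(0)$ is $X^*\cap Y$.*

**Proof.** Let $x$ solve $V(0)$ with an element $g$. There is $y\in D$ with $\langle g,x-y\rangle\ge0$, where we take $y=x$ if $x\in D$. Then both $x$ and $y$ minimize $\langle g,\cdot\rangle$ over $Y$. Since $\|y_s\|<r$ for all $s$, the point $y$ is a local, hence global, minimizer over $X$. So is $x$. The reverse inclusion is obvious. □

**Lemma 3.** *Let $x$ and $x'$ solve $V(B)$ and $V(B')$, respectively. Suppose that $x_s\ne x'_s$ for some $s\in N$, or that $x\ne x'$ and $G$ is a $P_0(M)$-mapping. Then, for some $i$,*
$$x_i\ne x'_i,\qquad\langle B_ix_i-B'_ix'_i,x_i-x'_i\rangle\le0.$$

**Proof.** Adding the two inequalities (2) gives, for each $s$,
$$\langle g_s-g'_s,x_s-x'_s\rangle\le-\langle B_sx_s-B'_sx'_s,x_s-x'_s\rangle. \tag{4}$$
It remains to apply (A4) or Definition 1(a). □

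**Lemma 4.** *(a) Let $B$ be a stabilizer, $x^k\rightharpoonup x$ in $Y$, $g^k\in G(x^k)$, and*
$$\limsup\langle g^k_s+B_sx^k_s,x^k_s-x_s\rangle\le0\quad\forall s\in M.$$
*Then $x^k\to x$.*

*(b) Let $B$ be a penalty and let $x^k$ solve $V(B+e^k)$, where $e^k\to0$ in $E^*$. Then each norm limit point of $\{x^k\}$ solves $V(B)$. If $B$ is a stabilizer, then $\{x^k\}$ is relatively compact.*

**Proof.** (a) Suppose the contrary. Along a subsequence, $\|x^k_s-x_s\|$ is bounded away from zero for $s$ in a nonempty set $W$, and tends to zero for $s\notin W$. Clearly, $W\subseteq N$. Put $z^k_s=x_s$ for $s\in W$ and $z^k_s=x^k_s$ otherwise. Then $z^k\to x$, and we choose $h^k\in G(z^k)$ by (A2)(b).

By (A4), along a further subsequence, a fixed index $s\in W$ satisfies
$$\langle g^k_s,x^k_s-x_s\rangle\ge\langle h^k_s,x^k_s-x_s\rangle\to0.$$
Hence $\limsup\langle B_sx^k_s,x^k_s-x_s\rangle\le0$, and $x^k_s\to x_s$, a contradiction.

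(b) The first assertion follows from (A2)(a). For the second, take a subsequence converging weakly to some $x$, use $x$ as the test point in (2), and apply (a). □

We now use the Galerkin argument which is standard for operators of monotone type; see [13].

**Proposition 2.** *Problem $V(B)$ is solvable for each stabilizer $B$.*

**Proof.** Consider the family, directed by inclusion, of sets $L=\prod_sL_s$, where $L_s$ is the convex hull of a nonempty finite subset of $Y_s$. By Proposition 1(a), the MVI with the mapping $G+B$ is solvable on each $L$. Let $Z_L$ consist of its solutions on all the sets $L'\supseteq L$ of the family. Since $Y$ is weakly compact, the weak closures of the sets $Z_L$ have a common point $x$.

Take $L\ni x$ and a sequence $x^k\in Z_L$ with $x^k\rightharpoonup x$. The corresponding elements $g^k$ satisfy $\langle g^k_s+B_sx^k_s,x^k_s-x_s\rangle\le0$, so $x^k\to x$ by Lemma 4(a). By (A2)(a), the set of $g\in G(x)$ such that $\langle g+Bx,y-x\rangle\ge0$ for all $y\in L$ is nonempty. These sets are weakly compact and decrease as $L$ grows. A common element of them shows that $x$ solves $V(B)$. □

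## 3 Convergence Properties

For $\varepsilon>0$, the Tikhonov-Browder problem is to find $x^\varepsilon\in X$ such that
$$\exists g^\varepsilon\in G(x^\varepsilon),\quad\langle g^\varepsilon+\varepsilon Jx^\varepsilon,x-x^\varepsilon\rangle\ge0\quad\forall x\in X. \tag{5}$$

**Theorem 1.** *Let (A1)–(A4) hold and let $\varepsilon>0$. Then MVI (5) is solvable, its solutions are those of $V(\varepsilon J)$, and their norms do not exceed $\rho$. The solution is unique if $G$ is a $P_0(M)$-mapping.*

**Proof.** Let $x$ solve (5) or $V(\varepsilon J)$ with an element $g$. Choose $y\in D$ with $\langle g,x-y\rangle\ge0$. Then $\langle Jx,y-x\rangle\ge0$, whence $\|x\|\le\|y\|\le\rho$. Thus the norm constraints of $Y$ are inactive, and the two problems have the same solutions. Now apply Proposition 2 and Lemma 3. □

To examine a weak limit point $u$, we compare the iterates with solutions of problems whose stabilizers vanish at $u$. The next proposition says that such comparison points can be made to converge in norm.

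**Proposition 3.** *For each $u\in Y$ there are a solution $z$ of $V(0)$, stabilizers $B^n$ with strictly monotone components, and solutions $y^n$ of $V(B^n)$ such that $B^nu=0$ and $y^n\to z$.*

**Proof.** Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Put $\mathcal U_1=\mathcal U$, and let $\mathcal U_{l+1}$ consist of the sets $A\subseteq\mathbb N^{l+1}$ for which
$$\big\{k_{l+1}\mid\{(k_1,\dots,k_l)\mid(k_1,\dots,k_{l+1})\in A\}\in\mathcal U_l\big\}\in\mathcal U.$$
Each $\mathcal U_l$ is an ultrafilter. We say that a property holds for *most* $(k_1,\dots,k_l)$ if it holds on a set from $\mathcal U_l$. Put $t_0=0$ and $t_q=1/k_q$. Most indices satisfy $t_1<\dots<t_l$, and $t_1,\dots,t_l$ tend to zero along $\mathcal U_l$.

*Step 1: Construction.* Set $u^0=u$. For $l=1,\dots,m+1$, define successively
$$C^l_s=\operatorname{conv}\{u^0_s,\dots,u^{l-1}_s\},\qquad R^l_s=\sum_{q=1}^lt_q\,\beta[C^q_s,t_{q-1}].$$
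The first summand is $t_1J_s(\cdot-u_s)$. Hence $R^l$ is a stabilizer with strictly monotone components, and $R^lu=0$. Choose a solution $x^l=x^l(k_1,\dots,k_l)$ of $V(R^l)$, and let $u^l\in Y$ be its weak limit along $\mathcal U_l$. The sets $C^l_s$ do not depend on the indices $k_q$. We write $y=x^{m+1}$.

*Step 2: Comparison of $y$ with $x^l$.* Fix $l\le m$ and $t_{l+1}<\dots<t_{m+1}$. We claim that, for most $(k_1,\dots,k_l)$, either
$$d(y_s,C^{l+1}_s)\le t_{l+1}\quad\forall s\in N, \tag{6}$$
or
$$t_l<d(y_s,C^{l+1}_s)\le t_{l+1}\quad\text{for some }s\in M. \tag{7}$$

Consider the fixed stabilizer with components
$$\bar B_s=t_{l+1}\beta[C^{l+1}_s,0]+\sum_{q=l+2}^{m+1}t_q\,\beta[C^q_s,t_{q-1}].$$
By Lemma 1, both $R^{m+1}$ and $H=R^{m+1}-R^l$ converge to $\bar B$ uniformly on $Y$ as $t_1,\dots,t_l\to0$. The point $y$ solves $V(\bar B+e)$ with $e=R^{m+1}y-\bar By$. By Lemma 4(b), the solution set of $V(\bar B)$ is compact, and the distance from $y$ to this set tends to zero. Therefore $y$ converges in norm along $\mathcal U_l$ to a point $\bar y$.

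If most indices satisfy $y_s=x^l_s$ for all $s\in N$, then $\bar y_s=u^l_s\in C^{l+1}_s$ for $s\in N$, and (6) follows. Otherwise, Lemma 3 and the strict monotonicity of $R^l_s$ give a fixed $s$ such that, for most indices,
$$\langle H_sy_s,y_s-x^l_s\rangle<0. \tag{8}$$
If $d(y_s,C^{l+1}_s)\le t_l<t_{l+1}$, then $d(y_s,C^q_s)\le t_{q-1}$ for all $q>l$. This gives $H_sy_s=0$, contrary to (8), and proves the left inequality in (7).

Next, we pass to the limit in (8). Since $u^l_s\in C^q_s$ for $q>l$, inequality (3) yields
$$t_{l+1}\,d(\bar y_s,C^{l+1}_s)^2\le\langle\bar B_s\bar y_s,\bar y_s-u^l_s\rangle\le0.$$
So the right inequality in (7) also holds for most indices.

*Step 3: Counting the blocks.* By the definition of $\mathcal U_{m+1}$, most $(k_1,\dots,k_{m+1})$ satisfy $t_1<\dots<t_{m+1}$ and, for each $l\le m$, one of (6) and (7). For such indices,
$$d(y_s,C^{m+1}_s)\le t_{m+1}\quad\forall s\in N. \tag{9}$$
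This is clear if (6) holds for some $l$. Otherwise, let $s_l$ be an index from (7). If $l<l'$, then
$$d(y_{s_l},C^{l'+1}_{s_l})\le d(y_{s_l},C^{l+1}_{s_l})\le t_{l+1}\le t_{l'},$$
so $s_l\ne s_{l'}$. Hence $s_1,\dots,s_m$ exhaust $M$, and (9) follows again.

Take a sequence of such indices with $t_{m+1}\to0$, and denote the corresponding $y$ and $R^{m+1}$ by $y^n$ and $B^n$. The sets $C^{m+1}_s$ are compact, and so are $Y_s$ for $s\notin N$. By (9), a subsequence of $\{y^n\}$ converges in norm. Since $B^ny^n\to0$, its limit solves $V(0)$. □

For each penalty $Q$, the mapping $G+Q$ satisfies (A2) and (A4). The proof above does not use (A3), so Proposition 3 applies to $G+Q$ as well. In particular, $V(Q)$ is always solvable.

We say that $\{x^k\}$ is *of type $(u,W)$* if $x^k\rightharpoonup u$, $x^k_s\to u_s$ for $s\notin W$, and $\{x^k_s\}$ has no norm limit point for $s\in W$. Necessarily $W\subseteq N$. Each weakly convergent sequence in $Y$ has a subsequence of some type.

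**Lemma 5.** *Let $Q$ be a penalty and let $x^k$ solve $V(Q+e^k)$, where $e^k\to0$. Suppose that $\{x^k\}$ is of type $(u,W)$ with $W\ne\emptyset$. Then there are a solution $z$ of $V(Q)$ and indices $i\in M$, $j\in W$ such that $z_i=u_i$, $z_j=u_j$, and*

*(a) for infinitely many $k$, we have $x^k_i\ne u_i$ and $\langle Q_ix^k_i-Q_iu_i+e^k_i,x^k_i-u_i\rangle\le0$;*

*(b) $\liminf\langle Q_jx^k_j,x^k_j-u_j\rangle\le0$.*

**Proof.** Apply Proposition 3 to $G+Q$ and $u$. Fix $n$ and write $B=B^n$, $y=y^n$, so that $y$ solves $V(Q+B)$. We have
$$\langle B_sy_s,y_s-u_s\rangle>0\quad\text{if }y_s\ne u_s. \tag{10}$$
It suffices to find $i$ and $j$ with the stated properties and with $y$ in place of $z$. Indeed, some pair $(i,j)$ then occurs for infinitely many $n$, and $y^n\to z$.

For large $k$, the points $x^k$ and $y$ differ in the blocks from $W$. By Lemma 3, a fixed index $i$ satisfies, for infinitely many $k$,
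$$x^k_i\ne y_i,\qquad\langle Q_ix^k_i-Q_iy_i+e^k_i,x^k_i-y_i\rangle+\langle B_iy_i,y_i-x^k_i\rangle\le0.$$
As $Q_i$ is monotone, we obtain $\langle B_iy_i,y_i-u_i\rangle\le0$ in the limit. By (10), $y_i=u_i$. Then $B_iy_i=0$, which gives (a).

To find $j$, put $b^k_s=B_sx^k_s$ for $s\notin W$ and $b^k_s=0$ for $s\in W$. Then $b^k\to0$, since $Bu=0$. Let $v^k$ solve $V(Q+B+e^k-b^k)$. By Lemma 4(b), we may pass to a subsequence along which $v^k$ converges in norm to a solution $v$ of $V(Q+B)$. Lemma 3 and strict monotonicity show that $v_s=y_s$ for $s\in N$.

For large $k$, the points $v^k$ and $x^k$ differ in the blocks from $W$. Along a further subsequence, Lemma 3 gives a fixed index $j$ with $v^k_j\ne x^k_j$ and
$$\langle Q_jv^k_j-Q_jx^k_j,v^k_j-x^k_j\rangle+\langle B_jv^k_j-b^k_j,v^k_j-x^k_j\rangle\le0. \tag{11}$$
The first term is nonnegative, and the second would be positive if $j\notin W$. Hence $j\in W$, and the second term tends to $\langle B_jy_j,y_j-u_j\rangle$. By (10), $y_j=u_j$, and both terms in (11) tend to zero. Since $v^k_j\to u_j$, the first term equals $\langle Q_jx^k_j,x^k_j-u_j\rangle+o(1)$. This proves (b). □

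We can now establish the main result.

**Theorem 2.** *Let (A1)–(A4) hold. Then:*

*(i) MVI (1) is solvable;*

*(ii) MVI (5) is solvable for each $\varepsilon>0$;*

*(iii) if $\varepsilon_k\to0$ and $x^k$ solves (5) with $\varepsilon=\varepsilon_k$, then $\{x^k\}$ is bounded, and all its norm limit points belong to $X^*$;*

*(iv) if $u$ is a weak limit point of $\{x^k\}$ but not a norm limit point, then there are $z\in X^*$ and two distinct indices $i,j$ such that $u_i=z_i$ and $u_j=z_j$.*

**Proof.** Assertion (i) follows from Proposition 3 and Lemma 2, and (ii) from Theorem 1. By the same theorem, $\|x^k\|\le\rho$, and $x^k$ solves $V(e^k)$ with $e^k=\varepsilon_kJx^k\to0$. So Lemmas 4(b) and 2 give (iii).

For (iv), pass to a subsequence of type $(u,W)$. Then $W\ne\emptyset$, and we apply Lemma 5 with $Q=0$. By its assertion (a), $\langle J_ix^k_i,x^k_i-u_i\rangle\le0$ for infinitely many $k$. By $(S_+)$, the sequence $\{x^k_i\}$ has a norm limit point. Thus $i\notin W$, whereas $j\in W$. □

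**Corollary 1.** *Let (A1)–(A4) hold. If $N=\emptyset$ or $m\le2$, then all weak limit points of $\{x^k\}$ belong to $X^*$.*

The case $N=\emptyset$, together with Theorem 1, contains Theorems 2 and 3 of [3]. The next example shows that (iv) is exact for every $m\ge3$, even for a quadratic $P(M)$-mapping on a bounded set.

**Example 1.** Let $X_1=X_2$ be the unit ball of $\ell^2$, and let $X_s=[0,1]$ for $s\ge3$. Put $\Lambda=\operatorname{diag}(1/n)$, $a=(1/(2n))_{n\ge1}$, and
$$G_1(x)=\Lambda(x_1-a),\qquad G_2(x)=\Lambda x_2+x_1-a,\qquad G_s(x)=x_s-\|x_2\|^2\quad(s\ge3).$$
Considering the first block in which two points differ, we see that $G$ is a $P(M)$-mapping. The only solution is $(a,0,0,\dots,0)$.

The perturbed solution satisfies $x^\varepsilon_1-a=-\varepsilon(\Lambda+\varepsilon)^{-1}a$ and
$$(\Lambda+\varepsilon+\lambda)x^\varepsilon_2=\varepsilon(\Lambda+\varepsilon)^{-1}a,$$
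where $\lambda\ge0$, and $\lambda=0$ if $\|x^\varepsilon_2\|<1$. If $\lambda=0$ and $\varepsilon\le1$, then
$$\|x^\varepsilon_2\|^2\ge\frac1{16\varepsilon^2}\sum_{n\ge1/\varepsilon}\frac1{4n^2}\ge\frac1{128\varepsilon}.$$
Hence $\|x^\varepsilon_2\|=1$ for $\varepsilon\le1/128$, although every coordinate of $x^\varepsilon_2$ tends to zero. For these $\varepsilon$ we have $x^\varepsilon_s=1/(1+\varepsilon)$, $s\ge3$. Therefore $x^\varepsilon\rightharpoonup(a,0,1,\dots,1)$, and exactly two blocks of the limit are correct.

**Remark 1.** In $R^n$, condition (A3) can be weakened as follows: for each $x\in X$ of sufficiently large norm, there is $y\in X$ with $\|y\|<\|x\|$ and $\langle g,x-y\rangle\ge0$ for all $g\in G(x)$; see [7, 8]. This is impossible in Theorem 2.

Indeed, take $m=3$, $X_3=R$ and $G_3(x)=1-\|x_2\|^2$ in Example 1. We obtain a $P_0(M)$ problem without solutions, for which $\|x^\varepsilon\|\le130$ for all $\varepsilon>0$. Suppose that a point $x\ne0$ admits no such $y$. Then $x$ minimizes $\|y\|^2/2$ over $\{y\in X\mid\langle G(x),y-x\rangle\le0\}$. The Slater condition holds, since $x\notin X^*$. So there is $\lambda\ge0$ with $\langle x+\lambda G(x),y-x\rangle\ge0$ for all $y\in X$. Here $\lambda>0$, because $0\in X$ and $x\ne0$. Thus $x=x^{1/\lambda}$ and $\|x\|\le130$, and the weaker condition is satisfied.

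## 4 Application to Order Monotone Variational Inequalities

We now modify the method so that it recovers all the blocks. We use the following additional assumption, which implies (A4).

**(A5)** *Either $G$ is sufficient, or $G$ is a $P_0(M)$-mapping and MVI (1) has at most one solution.*

**Lemma 6.** *Let (A5) hold and let $z$ solve $V(0)$. Let $Q$ be a penalty such that, for all $s$ and $v\in E_s$, either $Q_sv=0$ or $\langle Q_sv,v-z_s\rangle>0$. Then the solutions of $V(Q)$ are exactly the solutions $w$ of $V(0)$ with $Qw=0$.*

**Proof.** We only need to show that $Qw=0$ for each solution $w$ of $V(Q)$. If $G$ is sufficient, this follows from (4) applied to $w$ and $z$.

In the second case, note that $Qz=0$, and suppose that $w\ne z$. Proposition 3 with $u=w$ gives points $y^n$ converging to the unique solution $z$. By Lemma 3, a fixed index $i$ satisfies, for infinitely many $n$,
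$$\langle Q_iw_i,w_i-y^n_i\rangle\le-\langle B^n_iy^n_i,y^n_i-w_i\rangle<0.$$
Hence $Q_iw_i\ne0$ and $\langle Q_iw_i,w_i-z_i\rangle\le0$, a contradiction. □

We call $z\in X^*$ *minimal* if no other $w\in X^*$ satisfies $\|w_s\|\le\|z_s\|$ for all $s$. Given numbers $p_s\ge0$, a number $t>0$ and a data error $e(t)\in E^*$, consider the problem of finding $x\in X$ and $g\in G(x)$ such that
$$\sum_{s\in M}\langle g_s+e_s(t)+\varepsilon_sJ_sx_s,y_s-x_s\rangle\ge0\quad\forall y\in X,\qquad\varepsilon_s=t+(\|x_s\|-p_s)_+. \tag{12}$$
This is (5) with one parameter per block. The use of prescribed norms is related to Ivanov's method of quasi-solutions [17].

**Theorem 3.** *Let (A1)–(A3) and (A5) hold. Then:*

*(i) MVI (1) has a minimal solution;*

*(ii) if $z$ is a minimal solution, $p_s=\|z_s\|$, and $e(t)\to0$ as $t\to0$, then (12) has a unique solution $x(t)$ for all small $t>0$. Moreover, $x(t)\to z$ in norm, and all the parameters $\varepsilon_s$ tend to zero, as $t\to0$.*

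**Proof.** (i) Only the sufficient case needs a proof. We choose $c_1,\dots,c_m$ successively. Suppose that
$$Z_{s-1}=\{w\in X^*\cap Y\mid w_i=c_i\text{ for }i<s\}$$
is nonempty, as it is for $s=1$. Put $Q_i=J_i(\cdot-c_i)$ for $i<s$ and $Q_i=0$ otherwise. By Lemma 6, $Z_{s-1}$ is the solution set of $V(Q)$.

Let $A,A'$ be penalties acting only in block $s$, and let $w,w'$ solve $V(Q+A)$ and $V(Q+A')$. Then (4) and sufficiency give
$$\langle A_sw_s-A'_sw'_s,w_s-w'_s\rangle\le0. \tag{13}$$
Take solutions $w^k$ for $A_s=k^{-1}J_s$, and pass to a subsequence with $w^k_s\rightharpoonup c_s$. Let $w'$ be a solution for $A'_s=J_s(\cdot-c_s)$. The limit in (13) gives $w'_s=c_s$. Hence $w'\in Z_{s-1}$, and $Z_s\ne\emptyset$.

With $A'=0$, inequality (13) gives $\langle J_sw^k_s,w^k_s-w_s\rangle\le0$ for every $w\in Z_{s-1}$. Taking $w=w'$ shows that $w^k_s\to c_s$. Consequently, $\langle J_sc_s,w_s-c_s\rangle\ge0$ on $Z_{s-1}$. By strict convexity, $w\in Z_{s-1}$ and $\|w_s\|\le\|c_s\|$ imply $w_s=c_s$. Any solution whose block norms do not exceed those of $c=(c_1,\dots,c_m)$ lies in $Y$, and therefore equals $c$.

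(ii) We may suppose that $r>\|z\|$. Put $Q_sv=(\|v\|-p_s)_+J_sv$. This is the derivative of a convex function of $v$, so $Q$ is a penalty. By Lemma 6 and minimality, $z$ is the only solution of $V(Q)$.

Let $x(t)$ solve $V(Q+tJ+e(t))$, and let $x^k=x(t_k)$ with $t_k\to0$. Then $x^k$ solves $V(Q+e^k)$, where $e^k=t_kJx^k+e(t_k)\to0$. Suppose that $\{x^k\}$ has no norm limit point, and pass to a subsequence of type $(u,W)$. Lemma 5 gives $j\in W$ with $u_j=z_j$ for which its assertion (b) holds. Since $\{x^k_j\}$ has no norm limit point, $\liminf\|x^k_j\|>\|u_j\|=p_j$. However,
$$\langle Q_jx^k_j,x^k_j-u_j\rangle\ge\|x^k_j\|\,(\|x^k_j\|-p_j)_+^2,$$
which contradicts Lemma 5(b).

So every such sequence has a norm limit point, which equals $z$ by Lemma 4(b). Thus $x(t)\to z$ and $\varepsilon_s\to0$. For small $t$ the norm constraints of $Y$ are inactive, and $x(t)$ solves (12). Uniqueness follows as in Lemma 3, because $Q_s+tJ_s$ is strictly monotone. □

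No relation between the error $e(t)$ and $t$ is required here. If the norms $p_s$ are unknown, restarts can be used instead.

Given $S\subseteq M$ and $c\in Y$, the *run* $(S,c)$ is defined as follows. For a sequence of positive numbers $\varepsilon_k\to0$, let $x^k$ solve $V(B^k)$, where
$$B^k_s=J_s(\cdot-c_s)\quad(s\in S),\qquad B^k_s=\varepsilon_kJ_s\quad(s\notin S).$$
Take any weak limit point $u$ of $\{x^k\}$. The *output* of the run is the point $w$ with $w_s=c_s$ for $s\in S$ and $w_s=u_s$ otherwise. Its *successors* are the runs $(S\cup\{i,j\},w)$, one for each pair of distinct indices outside $S$. The initial run has $S=\emptyset$ and depth one. It is the method (5).

**Theorem 4.** *Let (A1)–(A3) and (A5) hold. For any choice of the weak limit points, the output of some run of depth at most $\lceil m/2\rceil$ belongs to $X^*$.*

**Proof.** Call a run *correct* if some solution of $V(0)$ coincides with $c$ on $S$. The initial run is correct. For a correct run, put $Q_s=J_s(\cdot-c_s)$ on $S$ and $Q_s=0$ elsewhere. By Lemma 6, all solutions of $V(Q)$ belong to $X^*$ and coincide with $c$ on $S$. The point $x^k$ solves $V(Q+e^k)$, where $e^k_s=0$ on $S$ and $e^k_s=\varepsilon_kJ_sx^k_s$ elsewhere.

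Pass to a subsequence of type $(u,W)$. If $W=\emptyset$, then $u$ solves $V(Q)$, and the output is a solution. Otherwise, take $z,i,j$ from Lemma 5. Its assertion (b) and $(S_+)$ give $j\notin S$. Its assertion (a) and strict monotonicity give $i\notin S$, and then $i\notin W$ as in Theorem 2.

Thus $i\ne j$, and the output coincides with $z$ on $S\cup\{i,j\}$. Either this set is $M$ and the output is a solution, or we continue with a correct successor. Since $|S|=2(l-1)$ at depth $l$, a solution is reached by depth $\lceil m/2\rceil$. □

We next show that, for $m\ge3$, no scheme which is continuous in the data can succeed in a single limit passage. The connection between regularizability and Baire classes is due to Vinokurov; see [18]. We use two facts from [19, Sections 22 and 24]. The Cantor space has a $\mathbf\Pi^0_l$ subset which is not $\mathbf\Sigma^0_l$, for each $l\ge1$. Also, a function obtained from continuous real functions by $l-1$ nested pointwise limits has $\mathbf\Sigma^0_l$ preimages of open sets.

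**Example 2.** Let $m\ge3$ and $\Omega=\{0,1\}^{\mathbb N}$. Split $\mathbb N$ into infinite sets $P_1,P_2,\dots$. Define $\Phi:\Omega\to\Omega$ by $\Phi(\omega)_i=1$ if and only if $\omega$ vanishes on $P_i$. Define $\zeta(\omega)\in\ell^2$ by placing $2^{-i}$ at the first position in $P_i$ where $\omega$ equals one, if there is such a position, and zeros elsewhere. The mapping $\zeta$ is weakly continuous with values in the unit ball. Hence $\Lambda\zeta$ is norm continuous, where $\Lambda$ is the compact operator of Example 1.

Put $\tau_i(v)=1-2^i\|v|_{P_i}\|$ for $v\in\ell^2$. Then $\tau=(\tau_i)$ is continuous into $R^{\mathbb N}$, and $\tau\circ\zeta=\Phi$. By Dugundji's extension theorem [20], the mapping $\Lambda\zeta\circ\tau$ extends from the closed set $\tau^{-1}(\Omega)$ to a continuous mapping $F:\ell^2\to\ell^2$. Let $X_1,\dots,X_{m-1}$ be unit balls of $\ell^2$, let $X_m=[0,1]$, and set
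$$G_1=\Lambda x_1-q,\qquad G_s=\Lambda x_s-F(x_{s-1})\quad(1<s<m),\qquad G_m=x_m-\tau_1(x_{m-1}).$$
This is a continuous $P(M)$-mapping. For $q=\Lambda\zeta(\omega)$, the unique solution is given by $x_s=\zeta(\Phi^{s-1}\omega)$ for $s<m$ and $x_m=(\Phi^{m-1}\omega)_1$.

For any $\mathbf\Pi^0_l$ sets $A_1,A_2,\dots$ in $\Omega$, there is a continuous $\psi:\Omega\to\Omega$ such that $(\Phi^l\psi(\cdot))_i$ is the indicator of $A_i$ for each $i$. This is clear for $l=0$, where $\mathbf\Pi^0_0$ means clopen. For the induction step, write $\Omega\setminus A_i$ as a union of $\mathbf\Pi^0_{l-1}$ sets indexed by $P_i$.

Taking $l=m-1$ and $A_1\notin\mathbf\Sigma^0_{m-1}$, we conclude that $x_m$, as a function of $q$ on the compact set $\Lambda\zeta(\Omega)$, cannot be obtained from continuous functions by fewer than $m-1$ nested limits. In particular, no sequence of approximations continuous in $q$ converges, even weakly, to the solution for all these $q$.

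We do not know whether some choice of blockwise parameters gives norm convergence for every $P_0(M)$-mapping satisfying (A1)–(A3), that is, without (A5).

## 5 Application to Dynamic Oligopolistic Problems

We consider a continuous time variant of the market model from [3]. There are $m$ products, and product $s$ is supplied by a finite set $I_s$ of firms; these sets are disjoint. Firm $i$ chooses a supply rate $x_i\in L^2(0,T)$ subject to
$$0\le x_i(t)\le\kappa_i,\qquad\int_0^Tx_i(t)\,dt\le\eta_i,$$
where $\kappa_i,\eta_i$ are positive numbers. Its cost $f_i:L^2(0,T)\to R$ is convex and continuous. Put $\theta_s=\sum_{i\in I_s}x_i$ and $\sigma_s=\sum_{l<s}\theta_l$. The price of product $s$ at time $t$ is
$$a_s(\sigma_s(t))-b_s(\sigma_s(t))\,\theta_s(t),$$
where $a_s$ and $b_s\ge0$ are continuous functions.

Each profit is concave in the firm's own supply. Hence the Nash equilibria are the solutions of (1) with the blocks $(x_i)_{i\in I_s}$ and the mapping
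$$G(x)=\prod_{s\in M}\prod_{i\in I_s}\big[\partial f_i(x_i)-a_s(\sigma_s)+b_s(\sigma_s)(\theta_s+x_i)\big]. \tag{14}$$
The superposition operators in (14) are in general not weakly continuous.

**Proposition 4.** *The mapping (14) is a $P_0(M)$-mapping, and (A1)–(A4) hold. If all the costs are strictly convex, then (A5) also holds.*

**Proof.** The feasible set is nonempty, convex, closed and bounded, so (A1) and (A3) hold. The subdifferentials are locally bounded and have norm-to-weak closed graphs. The remaining terms in (14) are norm continuous on $X$ by dominated convergence. This gives (A2).

Let $s$ be the first block in which $x'$ and $x''$ differ. Then $\sigma'_s=\sigma''_s$, and monotonicity of the subdifferentials yields
$$\Delta_s\ge\int_0^Tb_s(\sigma'_s)\Big[(\theta'_s-\theta''_s)^2+\sum_{i\in I_s}(x'_i-x''_i)^2\Big]dt\ge0.$$
For strictly convex costs the first inequality is strict, and $G$ is a $P(M)$-mapping. □

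Thus, in a market with two products, every weak limit point of the regularized equilibria is an equilibrium. If the costs are strictly convex, Theorems 3 and 4 apply to any number of products.
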